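# Limits of Mini-Batch Learning with the Gromov-Monge Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer for geometry-preserving representations should charge a map only for the distortion it could have avoided. The Gromov-Monge gap (GMG) does this at the level of distributions, but training uses its average over mini-batches. We determine how much of this property a mini-batch can keep. Consider maps from dimension $d\ge2$ to dimension $D\ge2$, and continuous symmetric losses on $n$ input-output pairs whose mean vanishes on all Gromov-Monge maps, for all smooth reference densities. We prove that a nonzero such loss exists exactly when $n\ge d+D+2$ for squared distances, and exactly when $n\ge d+D+1$ for inner products and cosine similarity. At every batch size, these losses also vanish on many non-optimal maps, which we characterize for inner products. We then quantify the bias of the GMG itself. For squared distances, $n\ge3$, uniformly bounded maps, and a reference density locally bounded below on a bounded domain, the mean batch GMG dominates the $nm$-th power of the scaled distortion, where $m=m(d,D)$ is an explicit integer. This exponent is optimal when $D\ge d$ and the density is bounded.

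## 1 Introduction

A representation that matches a prior can rarely preserve the geometry of the data exactly, so a distortion penalty competes with prior matching. Uscidda et al. [1] address this with the Gromov-Monge gap, which subtracts from the distortion of a map the least distortion compatible with its input and output distributions. The gap vanishes on Gromov-Monge maps, however much distortion the marginals impose.

Stochastic training, however, minimizes the mean gap over batches of a fixed size. For the Monge gap [2], batching never penalizes an optimal map, because optimality in linear optimal transport (OT) passes to subsets. The same restriction property is stated for the GMG in [1, §3.1] and [3, Prop. 5.12]. It does not hold (§4). We ask whether another batch loss could repair this, and how strongly the batch GMG penalizes distortion.

**Our Contribution**: sharp limits on mini-batch regularization towards Gromov-Monge maps, for $d,D\ge2$.

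- (i) We find the smallest batch size at which a nonzero continuous loss can leave all Gromov-Monge maps unpenalized, for each of the three costs studied in [1].
- (ii) We show that no batch size lets such a loss single out Gromov-Monge maps. For inner products, we identify exactly which maps escape all such losses.
- (iii) For squared distances, $n\ge3$ and a reference density locally bounded below on a bounded domain, we show that the batch GMG has the same zeros as the scaled distortion it is meant to debias. We bound the distortion by a power of the gap, and this power is optimal for bounded densities and $D\ge d$.

## 2 Background: On Quadratic OT, Gaps and Rigidity

### 2.1 Quadratic Optimal Transport

**Costs.** Throughout, $d,D\ge2$, measures have compact support, and maps are bounded and measurable. We consider three choices of spaces and intra-domain costs $c_{\mathcal X},c_{\mathcal Y}$:

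- **L2²**: $\mathcal X=\mathbb R^d$ and $\mathcal Y=\mathbb R^D$, with squared Euclidean distances.
- **IP**: the same spaces, with inner products.
- **Cos**: $\mathcal X=S^{d-1}$ and $\mathcal Y=S^{D-1}$, with inner products. This is cosine similarity after normalization.

**The Gap.** Among couplings with fixed marginals, minimizing the Gromov-Wasserstein (GW) objective $\frac12\iint(c_{\mathcal X}-c_{\mathcal Y})^2\,d\pi\,d\pi$ amounts to maximizing
$$Q(\pi)=\iint c_{\mathcal X}(x,x')\,c_{\mathcal Y}(y,y')\,d\pi(x,y)\,d\pi(x',y').$$
We call the maximizers *optimal*. With $\pi_T=(\mathrm{Id},T)\sharp r$, the gap of [1], introduced concurrently in [4], reads
$$\mathrm{GMG}_r(T)=\max_{\pi\in\Pi(r,T\sharp r)}Q(\pi)-Q(\pi_T).$$
We say that $T$ is a *Gromov-Monge map* for $r$ if this is zero.

### 2.2 Monotonicity and Rigidity

**Linearized Costs.** An optimal GW coupling solves a linear OT problem whose cost depends on the coupling itself. Dumont et al. [5] use this to describe optimal maps, and Vayer [6] reviews which properties of linear OT survive. Linearization gives necessary conditions on optimal supports, whereas we need sufficient ones. Mini-batch GW discrepancies between two distributions are studied in [7]. Our batches instead consist of pairs $(x,T(x))$.

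**Ordinal Embedding.** A map from a domain of $\mathbb R^d$ to $\mathbb R^d$ that respects all triplet comparisons of distances is a similarity [8, 9, 10]. For three points, a zero gap says precisely that these comparisons are respected. Those theorems assume that every comparison holds and that the two dimensions agree. Theorem 3.4 allows a positive gap, any batch size $n\ge3$ and any output dimension.

## 3 What a Mini-Batch Can Certify

§3.1 gives the critical batch size, §3.2 treats arbitrarily large batches, and §3.3 returns to the GMG. Proofs are in the Appendix.

### 3.1 The Critical Batch Size

**Definition 3.1 (Debiased batch loss).** A *batch loss* of size $n$ is a continuous symmetric function $\ell:(\mathcal X\times\mathcal Y)^n\to\mathbb R$. It induces the regularizer $\mathrm{Reg}_\ell(r,T)=\int\ell\,d\pi_T^{\otimes n}$. It is *debiased* if $\mathrm{Reg}_\ell(r,T)=0$ whenever $r$ has a smooth density and $\mathrm{GMG}_r(T)=0$.

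The loss may take both signs, so errors may cancel across batches. Symmetrizing a loss does not change its regularizer.

**Theorem 3.2.** *Let $n^\star=d+D+2$ for L2², and $n^\star=d+D+1$ for IP and Cos. A nonzero debiased batch loss of size $n$ exists if and only if $n\ge n^\star$. It can then be chosen nonnegative.*

- **Practical batches are far below the threshold.** The RGB experiments of [1] have $d=10$, $D=12288$ and $n=64$. For Cos, $n^\star=12299$.
- **Offsets do not help.** Suppose only that, for each smooth $r$, all Gromov-Monge maps minimize $\mathrm{Reg}_\ell(r,\cdot)$. Constant maps are Gromov-Monge, so $\ell((x_i,y_i)_i)-\ell((x_i,y_0)_i)$ is debiased for any fixed $y_0$. For $n<n^\star$, the regularizer therefore does not depend on $T$.

### 3.2 Arbitrarily Large Batches

**Theorem 3.3.**

*(a) For each of the three costs, suppose that $c_{\mathcal Y}(T(x),b)$ is a nondecreasing function of $c_{\mathcal X}(x,a)$, for some $a\in\mathcal X$ and $b\in\mathcal Y$ (both nonzero for IP). Then $\mathrm{Reg}_\ell(r,T)=0$ for every $r$ and every debiased $\ell$ of any size.*

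*(b) For IP, $\mathrm{Reg}_\ell(r,T)=0$ for all debiased $\ell$ of all sizes if and only if there are a nonzero $M\in\mathbb R^{d\times D}$ and a convex function $\psi$ with $MT(x)\in\partial\psi(x)$ for $r$-almost every $x$.*

For L2², part (a) covers every norm-preserving map, however it scrambles each sphere. For IP, a nondegenerate Gromov-Monge map has the form in (b) with the particular matrix $M=\int xT(x)^\top dr$. Debiased losses can enforce that form, but they cannot enforce the choice of $M$.

### 3.3 The Bias of the Gromov-Monge Gap

We now use L2². Write $c(x,y)=|x-y|^2$ and $k(x,y)=|T(x)-T(y)|^2$. If $r_n$ is the empirical measure of $n$ independent samples from $r$, set
$$L_n(T)=\mathbb E\,\mathrm{GMG}_{r_n}(T),\qquad \Delta_p(T)=\inf_{\alpha\ge0}\|k-\alpha c\|_{L^p(r\otimes r)}.$$
Thus $\frac12\Delta_2^2$ is the distortion with a learned scale on the input cost. Define
$$N_j=\binom{d+j-1}{d-1}+\binom{d+j-2}{d-1},\qquad m=\min\{j\ge1:D<N_{j+1}\}.$$
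Here $N_j$ is the dimension of the space of polynomials of degree at most $j$ on $S^{d-1}$.

**Theorem 3.4.** *Let $n\ge3$ and let $\Omega\subset\mathbb R^d$ be bounded, open and connected. Let $r$ have a density on $\Omega$ that is bounded away from zero on compact subsets.*

*(a) There is $C=C(n,D,\Omega,r)$ such that every measurable $T:\Omega\to\mathbb R^D$ with $|T|\le1$ satisfies*
$$\Delta_{nm}(T)^{nm}\le C\,L_n(T).$$

*(b) If $D\ge d$ and the density is bounded, there are smooth maps $T_\lambda$ with $|T_\lambda|\le1$ and $0<\Delta_1(T_\lambda)\to0$ such that*
$$L_n(T_\lambda)\le C'\,\Delta_1(T_\lambda)^{nm}.$$
*For $d=2$, this bound has an additional factor $\log^n(1/\Delta_1(T_\lambda))$. Hence $nm$ cannot be replaced by a smaller power in (a), even if $\Delta_{nm}$ is weakened to $\Delta_1$.*

Under these assumptions, three consequences follow.

- **The trade-off remains.** $L_n(T)=0$ if and only if $k=\alpha c$ almost everywhere for some $\alpha\ge0$. Every other Gromov-Monge map is penalized, at every batch size $n\ge3$.
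- **Larger batches flatten the penalty.** For $d\le D<d(d+3)/2$ we have $m=1$. The distortion penalty is quadratic in the error, while the batch GMG can vanish to order $n$, and no faster.
- **Wider outputs flatten it further.** For $d=10$ and $D=12288$, we have $N_6=7007$ and $N_7=16445$. Thus $m=6$, and the exponent at $n=64$ is $384$.

## 4 Illustrative Examples

Let $r$ be uniform on the unit ball, or on the sphere for Cos, and put $M_\pi=\int xy^\top d\pi$. For IP and Cos, $Q(\pi)=\|M_\pi\|_F^2$. For L2² with fixed centered marginals,
$$Q(\pi)=\text{const}+2\int|x|^2|y|^2d\pi+4\|M_\pi\|_F^2.\tag{1}$$

**Optimality Does Not Pass to Subsets.** For L2², take $T(x)=\operatorname{sign}(x_1)e_1$. Every coupling of $r$ and $T\sharp r$ has $\|M_\pi\|_F\le\mathbb E|x_1|$, with equality for $\pi_T$. So $\mathrm{GMG}_r(T)=0$. On the three points $-0.1e_1,\ 0.1e_1,\ 0.9e_1$, exchanging the outputs of the outer two strictly increases $Q$. The restriction argument in [1] keeps the linearized cost fixed, although that cost changes with the reference.

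**Non-Optimal Maps That No Debiased Loss Detects.** Let $s(x)=\operatorname{sign}(x_1x_2)$. Take $T(x)=s(x)|x|e_1$ for L2², and $T(x)=x_1e_1+s(x)\sqrt{1-x_1^2}\,e_2$ for IP and Cos. Theorem 3.3(a) applies to both. Replacing $s$ by $\operatorname{sign}(x_2)$ preserves $T\sharp r$ and strictly increases $Q$, so $\mathrm{GMG}_r(T)>0$.

## 5 Conclusion

For the three costs considered, a nonzero continuous batch loss that spares all Gromov-Monge maps needs a batch larger than the two dimensions combined. Even then it spares other maps too. For squared distances, under the assumptions of Theorem 3.4, the batch GMG keeps the zeros of the scaled distortion and weakens the penalty by an exactly determined power.

These results do not dispute the empirical gains reported in [1]. Theorems 3.2 and 3.3 leave open losses tailored to one fixed reference. Theorem 3.4 concerns the unregularized gap, and we have not tracked its constants.

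# Appendix

Section A collects standard facts. Section B proves Theorems 3.2 and 3.3, and Section C proves Theorem 3.4.

## A Additional Background

A finite family $(x_i,y_i)$ is *$C$-monotone* if $\sum_iC(x_i,y_i)\ge\sum_iC(x_i,y_{\sigma i})$ for all permutations $\sigma$. It is *strictly* $C$-monotone if the inequality is strict for $\sigma\ne\mathrm{id}$. A set is $C$-monotone if its finite subfamilies are. For $C=\langle x,My\rangle$ we say *$M$-monotone*. By Rockafellar's theorem [12], a set is $M$-monotone exactly when $My\in\partial\psi(x)$ on it for some convex $\psi$.

**(A1) Linearization.** Let $C_\pi(x,y)=\int c_{\mathcal X}(x,x')c_{\mathcal Y}(y,y')\,d\pi(x',y')$. By the first-order condition, an optimal $\pi$ maximizes $\pi'\mapsto\int C_\pi\,d\pi'$ among couplings of its marginals. Its support is therefore $C_\pi$-monotone [11, Thm. 1.38].

**(A2) Stability.** If the marginals converge weakly within a compact set, limits of optimal couplings are optimal. Indeed, $Q$ is continuous, and every coupling of the limit marginals can be approximated by gluing.

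**(A3) Degeneracy.** For IP and Cos, $C_\pi=\langle x,M_\pi y\rangle$. If an optimal $\pi$ has $M_\pi=0$, then so does every coupling of its marginals. One marginal is then a point mass, since otherwise the comonotone and independent couplings of two nonconstant coordinates would give different matrices.

**(A4) Permutations.** For L2², (1) is convex in $\pi$. Birkhoff's theorem therefore gives, as in [1],
$$\mathrm{GMG}_{r_n}(T)=n^{-2}\max_\sigma\sum_{i,j}c(x_i,x_j)\big(k(x_{\sigma i},x_{\sigma j})-k(x_i,x_j)\big).\tag{2}$$

## B Proofs of Theorems 3.2 and 3.3

### B.1 Extending a Batch to an Optimal Coupling

**Lemma B.1.** *Let $\pi_0$ be finitely supported and the unique optimal coupling of its marginals. Let $\Gamma\supset\operatorname{Spt}\pi_0$ be finite and strictly $C_{\pi_0}$-monotone. Then every debiased loss of any size $n$ vanishes on $\Gamma^n$.*

*Proof.* Strictness makes the $x_i$ in $\Gamma$ distinct, and likewise the $y_i$.

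We first show that every probability measure on $\Gamma$ close to $\pi_0$ is the unique optimal coupling of its marginals. Otherwise there are $\pi_j\to\pi_0$ on $\Gamma$ and optimal couplings $\pi_j'\ne\pi_j$ with the same marginals. By (A2), $\pi_j'\to\pi_0$, so $\Gamma$ is eventually strictly $C_{\pi_j'}$-monotone. The off-diagonal part of $\pi_j'$ is a nonzero circulation on the indices of $\Gamma$. Decomposing it into cycles gives $\int C_{\pi_j'}d\pi_j>\int C_{\pi_j'}d\pi_j'$, contradicting (A1).

Now fix $\pi$ on $\Gamma$ close to $\pi_0$, with marginals $r,q$. Take smooth densities $r_j\to r$ within a compact set, and optimal $\gamma_j\in\Pi(r_j,q)$. Then $\gamma_j\to\pi$. For distinct atoms $y,y'$ of $q$ and large $j$, the polynomial $C_{\gamma_j}(\cdot,y)-C_{\gamma_j}(\cdot,y')$ is nonconstant on $\mathcal X$, by strict monotonicity of $\Gamma$. By (A1), all points matched to both $y$ and $y'$ lie in one level set of this polynomial, which is null. Thus $\gamma_j$ is induced by a Gromov-Monge map, and $\int\ell\,d\gamma_j^{\otimes n}=0$. In the limit, $\int\ell\,d\pi^{\otimes n}=0$.

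We finish with an argument of Halmos [13]. The last integral is a homogeneous polynomial in the weights of $\pi$. It vanishes on an open subset of the simplex, hence identically. Its coefficients are positive multiples of the values of $\ell$ on $\Gamma^n$. ∎

**Lemma B.2.** *Let $a\in\mathcal X$ and $b\in\mathcal Y$, both nonzero for IP. Suppose a batch can be ordered so that $c_{\mathcal X}(x_i,a)$ and $c_{\mathcal Y}(y_i,b)$ are both nondecreasing. Then every debiased loss vanishes on it.*

*Proof.* By continuity of $\ell$, we may perturb the batch so that both sequences increase strictly, with $x_i\ne a$ and $y_i\ne b$. Adjoin the pair $(a,b)$. It is strictly first in both orders for L2², and strictly last in both for Cos. For IP it is strictly last after multiplying $a$ and $b$ by a large constant. By the rearrangement inequality, the enlarged family is strictly monotone for $c_{\mathcal X}(x,a)c_{\mathcal Y}(y,b)$. Apply Lemma B.1 with $\pi_0=\delta_{(a,b)}$. ∎

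This proves Theorem 3.3(a).

### B.2 Proof of Theorem 3.2

**Below the threshold.** For L2² and $n\le d+D+1$, batches that are affinely independent in $\mathbb R^{d+D}$ are dense. For such a batch we can solve
$$|x_i|^2-|y_i|^2=2\langle a,x_i\rangle-2\langle b,y_i\rangle+t,\qquad i=1,\dots,n,$$
for $a,b,t$. Then $|x_i-a|^2-|y_i-b|^2$ is constant in $i$. Lemma B.2 and continuity give $\ell=0$.

For IP and Cos with $n\le d+D$, the batch lies in a hyperplane $\langle a,x\rangle-\langle b,y\rangle=t$ with $(a,b)\ne0$. If both vectors are nonzero, normalize them and apply Lemma B.2. If one vanishes, the sequence given by the other is constant, so the vanishing vector can be replaced by any unit vector.

**At the threshold.** Let $\mathcal E_n$ be the closure of the set of batches contained in the support of some optimal coupling. The loss $\operatorname{dist}(\cdot,\mathcal E_n)$ is nonnegative and debiased. Sub-batches inherit membership, so it suffices to find a batch outside $\mathcal E_n$ for $n=n^\star$.

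Put $\hat x=(x,|x|^2)$ for L2² and $\hat x=x$ otherwise, and define $\hat y$ likewise. Up to functions of one variable, $C_\pi=\langle\hat x,A\hat y\rangle$. For L2² the bottom-right entry of $A$ is $1$, and otherwise $A=M_\pi$. Given a batch, define
$$\Lambda\xi=\sum_{i,j}\xi_{ij}\hat x_i\hat y_j^\top$$
on $n\times n$ matrices $\xi$ with zero row and column sums. This map is onto when the $\hat x_i$ and the $\hat y_i$ affinely span their spaces.

For $\xi$ near $\xi_0=I-\mathbf 1\mathbf 1^\top/n$ and small $\varepsilon>0$, the matrix $I-\varepsilon\xi$ is doubly stochastic. If the batch lies in the support of an optimal $\pi$, then (A1) and Birkhoff's theorem give
$$\langle A,\Lambda\xi\rangle\ge0.\tag{3}$$

For L2², take the pairs $(u_i,0)$ for $0\le i\le d$ and $(0,v_j)$ for $0\le j\le D$, where $(u_i)$ and $(v_j)$ are regular simplices in the unit spheres. Then $\Lambda$ is onto. The only nonzero entry of $\Lambda\xi_0$ is the bottom-right one, which equals $-(d+1)(D+1)/n$. By surjectivity, every nearby batch produces this same matrix from some $\xi$ near $\xi_0$. This violates (3).

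For IP and Cos, assume $d\le D$ by symmetry. Take $n=d+D+1$ unit vectors with $\sum x_i=0$ and $\sum x_ix_i^\top=(n/d)I$, that is, a spherical 2-design [14]. For even $d$, normalize the vectors
$$\big(\cos(2\pi ij/n),\ \sin(2\pi ij/n)\big)_{1\le j\le d/2},\qquad i=1,\dots,n.$$
For odd $d$, take two such configurations in $\mathbb R^{d-1}$, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Place them on the sphere at heights $\sqrt{n_2/(n_1d)}$ and $-\sqrt{n_1/(n_2d)}$.

With the $x_i$ as rows of $X$, complete to an orthogonal matrix $[\mathbf 1/\sqrt n,\ \sqrt{d/n}\,X,\ \sqrt{D/n}\,Y]$. The rows $y_i$ of $Y$ are unit vectors, $\Lambda$ is onto, and $\Lambda\xi_0=0$. For every nearby batch, $\Lambda$ maps a neighborhood of $\xi_0$ onto a neighborhood of $0$, so (3) forces $A=0$. This contradicts (A3), since neither the $x_i$ nor the $y_i$ are all equal. ∎

### B.3 Proof of Theorem 3.3(b)

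Suppose that all debiased regularizers vanish. Using $\operatorname{dist}(\cdot,\mathcal E_n)$ for each $n$, every batch from $\operatorname{Spt}\pi_T$ lies in $\mathcal E_n$. By (A1), (A3) and compactness, each such batch is $M$-monotone for some $M$ of norm one. The finite intersection property gives one $M$ for the whole support, and Rockafellar's theorem gives $\psi$.

Conversely, we show that a debiased loss vanishes on every $M$-monotone batch with $M\ne0$. Write $M=UV^\top$ with $U,V$ of full column rank, and set $p_i=U^\top x_i$ and $q_i=V^\top y_i$. Then $q_i\in\partial\psi(p_i)$ for a convex $\psi$. Its Moreau envelope $\psi_\varepsilon$ is $C^1$, with $\nabla\psi_\varepsilon(p_i+\varepsilon q_i)=q_i$.

Choose distinct $p_i'$ very close to $p_i+\varepsilon q_i$, and let $q_i'=\nabla\psi_\varepsilon(p_i')+\varepsilon p_i'$. This family is strictly monotone by strong convexity, and it lifts to a small perturbation of the batch. We may therefore assume that the batch is strictly $M$-monotone. After perturbing $M$, we may also assume that its singular value decomposition $M=\sum_js_ju_jv_j^\top$ has distinct $s_j>0$.

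Let $\pi_0$ be uniform on the pairs $(\rho\sqrt{s_j}\,u_j,\ \rho\sqrt{s_j}\,v_j)$. It has zero distortion. It is the unique optimal coupling, because zero distortion forces $|x|=|y|$ on the support. Moreover, $M_{\pi_0}$ is a positive multiple of $M$.

Adjoin these pairs to the batch. For the cost $\langle x,My\rangle$, a permutation that moves a new pair loses at least $\rho^2\min_js_j^2-O(\rho)$. So the union is strictly monotone for large $\rho$, and Lemma B.1 applies. ∎

## C Proof of Theorem 3.4

Write $B_R$ for the ball of radius $R$ about $0$, and $H(\mu,\nu)=\iint H\,d\mu\,d\nu$ for a kernel $H$. For signed measures of total mass zero,
$$k(\mu,\nu)=-2\Big\langle\int T\,d\mu,\int T\,d\nu\Big\rangle.\tag{4}$$
Part (a) is trivial if $L_n(T)>1$. We therefore fix any $h\in(0,1]$ with $L_n(T)\le h^n$ and prove that $\Delta_{nm}(T)\lesssim h^{1/m}$. Implicit constants never depend on $T$ or $h$.

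We show in turn that $k$ is locally almost radial, that it is locally almost proportional to $c$, and that this extends to all of $\Omega$.

### C.1 Exchanging Two Points

Let $G(x,y)$ be the conditional mean of (2) given $x_1=x$ and $x_2=y$. Let $G(x)=\int G(x,y)\,dr(y)$. For a third point $z$, put
$$a=c(z,x)-c(z,y),\qquad W=a\,\big(k(z,x)-k(z,y)\big).$$

**Lemma C.1.** *If $A$ lies in a fixed compact subset of $\Omega$ and has volume $|A|\gtrsim\tau$, then*
$$\int_A|W|\,dz\le C\tau^{3-n}G(x,y)+3(n-2)\int_AW\,dz.$$

*Proof.* Let $\Sigma$ be the sum of $W$ over $z=x_3,\dots,x_n$. The transposition $(1\,2)$ shows that (2) is at least $2n^{-2}\Sigma_-$, where $\Sigma_-=\max(-\Sigma,0)$. Hence $G(x,y)\gtrsim|A|^{n-2}\,\mathbb E_A\Sigma_-$, where $\mathbb E_A$ draws these points uniformly from $A$. By conditional Jensen,
$$\mathbb E_A|W|\le\mathbb E_A|\Sigma-\mathbb E_A\Sigma|+|\mathbb E_AW|\le3\,\mathbb E_A|\Sigma|=6\,\mathbb E_A\Sigma_-+3(n-2)\,\mathbb E_AW.$$
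Multiply by $|A|$. ∎

### C.2 A Small Gap Makes the Kernel Almost Radial

**Lemma C.2.** *There are a bounded radial function $f$ and a ball $B$ with $\|k(x,y)-f(x-y)\|_{L^1(B\times B)}\lesssim h$. The ball has a fixed radius and lies in a fixed compact subset of $\Omega$.*

*Proof.* Let $R=R(d,D)$ be large, as specified in Step 3. Translate and dilate so that $\overline{B_{14R}}\subset\Omega$.

*Step 1: radiality about each point.* For $x,y\in B_{7R}$, the slab $A=\{z\in B_{14R}:|a|\le2h\}$ surrounds their bisector and has volume $\gtrsim h$. Let $p_z$ be the density of $|y-z|^2$ under Lebesgue measure on $B_{7R}$. Each ray from $z$ meets this ball in an interval, and $d\ge2$. Polar coordinates therefore show that $p_z$ is bounded and has bounded variation, uniformly in $z$. Consequently
$$J_z(s)=\int_{-2h}^{2h}t\,p_z(s-t)\,dt=\int_0^{2h}t\,\big(p_z(s-t)-p_z(s+t)\big)\,dt$$
has $L^1$ norm $O(h^3)$. By symmetry in $x$ and $y$,
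$$\iiint_{|a|\le2h}W=2\iint k(z,x)\,J_z(|x-z|^2)\,dx\,dz=O(h^3).$$
Integrating Lemma C.1 over $x,y$ now gives $\iiint_{|a|\le2h}|W|\lesssim h^3$.

For $z\in B_{3R}$ and $1\le t\le2R$, let $F_t(z)$ be the mean of $k(z,\cdot)$ on the shell $t^2+h\le|y-z|^2\le t^2+2h$. This shell has volume $\asymp h$, and $h\le|a|\le2h$ on it when $|x-z|=t$. Thus
$$\int_1^{2R}\!\int_{B_{3R}}\int_{S^{d-1}}|k(z,z+t\theta)-F_t(z)|\,d\theta\,dz\,dt\lesssim h.$$

*Step 2: removing the center.* Since $k$ is symmetric, the same bound holds for $|F_t(z)-F_t(z+t\theta)|$ over pairs of points in $B_{3R}$. Take two consecutive steps of length $t$ from $z\in B_R$. The sum of two uniform unit vectors has density proportional to $|w|^{-1}(4-|w|^2)^{(d-3)/2}$, which is bounded below on $B_1$. Hence
$$\int_1^{2R}\!\iint_{z,z'\in B_R,\ |z-z'|\le1}|F_t(z)-F_t(z')|\lesssim h.$$
Cover $B_R$ by finitely many overlapping open subsets of diameter at most $1$, and compare their means along chains. With $F(t)$ the mean of $F_t$ on $B_R$, we obtain
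$$\iint_{x,y\in B_R,\ |x-y|\ge1}\big|k(x,y)-F(|x-y|)\big|\lesssim h.\tag{5}$$

*Step 3: reaching the diagonal.* For a rigid motion $g$, write $k_g(x,y)=k(gx,gy)$, and set $\mathsf d(g,g')=\|k_g-k_{g'}\|_{L^1(B_3\times B_3)}$. The kernel $H=k_g-k_{g'}$ has rank at most $q=2D+4$. Let $\tau_i$ be translation by $7ie_1$ and $U_i=\tau_iB_3$, for $1\le i\le8q$. Take $R$ so large that these balls lie in $B_{R/2}$. If $g(0),g'(0)\in B_{R/2}$, then (5) gives
$$\sum_{i\ne j}\|H\|_{L^1(U_i\times U_j)}\lesssim h.$$

On each $U_i$ there are functions $|\phi_i|,|\psi_i|\le1$ with $H(\phi_i,\psi_i)\ge q^{-1}\|H\|_{L^1(U_i\times U_i)}$. To find them, expand $H(x,\cdot)$ in an Auerbach basis of the span of these functions in $L^1(U_i)$. Represent the coordinate functionals by functions bounded by $1$, and select the coordinate with the largest $L^1$ norm in $x$.

For any $q+1$ indices, the matrix $(H(\phi_i,\psi_j))$ is singular, so it is not strictly diagonally dominant. It follows that, for a suitable $C_1$, at most $q$ indices satisfy $\mathsf d(g\tau_i,g'\tau_i)>C_1h$.

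Now draw $g,g'$ independently, with Haar orthogonal parts and translations uniform in $B_{R/2}$. For a fixed motion $\gamma$, the laws of $g\gamma$ and $g$ are within $C_d|\gamma(0)|/R$ in total variation. Averaging over $i$, and taking $R$ large, gives
$$\mathbb P\big(\mathsf d(g,g')>C_1h\big)\le\tfrac18+C_d'\,q/R\le\tfrac14.$$
So for some $g_0$, the set $\mathcal S=\{g:\mathsf d(g,g_0)\le C_1h\}$ has probability at least $3/4$. For every $\gamma$ with $|\gamma(0)|\le2$, some $g$ then has both $g\in\mathcal S$ and $g\gamma\in\mathcal S$. Comparing through $k_{g\gamma}$ yields
$$\|k_{g_0\gamma}-k_{g_0}\|_{L^1(B_1\times B_1)}\le2C_1h.$$

For $|v|\le2$, let $f(v)$ be the mean of $k_{g_0}(x',x'+Ov)$ over $x'\in B_1$ and $O\in O(d)$. If $x,y\in B_1$ and $v=y-x$, this pair of points is $(\gamma x,\gamma y)$ for a motion with $\gamma(0)=x'-Ox\in B_2$. Integrating the last display over such $\gamma$ proves the lemma with $B=g_0B_1$. ∎

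### C.3 The Role of the Output Dimension

The dimension count below is modeled on the bound for spherical designs in [15].

**Lemma C.3.** *There is $R=R(d,D)\ge3$ with the following property. If $|T|\le1$ on $B_{R+2}$ and $\|k-f(x-y)\|_{L^1(B_{R+2}\times B_{R+2})}\le\eta$ for a bounded radial $f$, then*
$$\|k-\alpha c\|_{L^1(B_1\times B_1)}\lesssim\eta^{1/m}\quad\text{for some }0\le\alpha\lesssim1.$$

*Proof.* Assume $0<\eta\le1$ and put $\delta=\eta^{1/m}$. Fix a smooth radial probability density $\varphi$ supported in $B_1$. Set
$$S=T*\varphi,\qquad u=T-S,\qquad f_1=f*\varphi,\qquad f_2=f_1*\varphi.$$

*Step 1: derivatives of $S$.* Since $f_2$ is radial, there are numbers $a_s$ such that $P(\partial)f_2(0)=2a_s\overline P$ for every homogeneous polynomial $P$ of degree $2s$. Here $\overline P$ is the mean of $P$ on the sphere. For homogeneous $P,P'$ of degrees $i,j\ge1$, (4) gives, uniformly on $B_{R+1}$,
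$$\langle P(\partial)S,P'(\partial)S\rangle=\pm a_{(i+j)/2}\,\overline{PP'}+O(\eta),\tag{6}$$
with no main term when $i+j$ is odd.

Put $A_s=|a_s|+\eta$ for $1\le s\le m+1$. Then $A_s\lesssim1$ and $|\nabla^sS|^2\lesssim A_s$. Cauchy-Schwarz with $P=\xi_1^s$ and $P'=\xi_1^{s+2}$ gives $A_{s+1}^2\lesssim A_sA_{s+2}$. Hence $A_{s+1}/A_s\gtrsim A_2/A_1\gtrsim A_2$, and so $A_s\gtrsim A_2^m$ for $2\le s\le m+1$.

Take orthonormal bases of the harmonic polynomials of degrees $1,\dots,m+1$, together with $|\xi|^2$. These $N_{m+1}>D$ polynomials are orthonormal on the sphere. The Gram matrix (6) is therefore singular, and it is diagonal up to $O(\eta)$. So some $A_s$ is $O(\eta)$, which shows that
$$A_1\lesssim\eta\quad\text{or}\quad A_2\lesssim\delta.\tag{7}$$

*Step 2: the remainder $u$.* Let $\sigma=f_1(0)-f_2(0)/2$. By (4) and $k(x,x)=0$,
$$|u(x)|^2=\sigma+O_{L^1}(\eta),\qquad-2\langle u(x),u(y)\rangle=(f-2f_1+f_2)(x-y)+O_{L^1}(\eta),\tag{8}$$
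on $B_{R+1}$ and on its square. In particular, $\sigma\gtrsim-\eta$. We claim that
$$\sigma\lesssim\eta+\sup_{B_R}|u*\varphi|^2.$$

Suppose $\sigma\ge K\eta$, where $K$ will be large depending on $R$. Let $w=u/|u|$ on $B_R$, with any unit value where $u=0$, and let $w=0$ elsewhere. By (8), $\|w-u/\sqrt\sigma\|^2_{L^2(B_R)}\lesssim1/K$. The kernel $H=\langle w(x),w(y)\rangle$ is then within $O(K^{-1/2})$ of a radial function $g(x-y)$ in $L^1(B_R\times B_R)$. By truncation, we may assume that $|g|\le1$ and that $g$ vanishes outside $B_{2R}$. Since
$$\iint H^2=\Big\|\int ww^\top\Big\|_F^2\ge|B_R|^2/D,$$
we have $\iint H\,g(x-y)\ge|B_R|^2/(2D)$ for large $K$.

For $d\ge2$, the Fourier transform of surface measure on the sphere is $O((1+|\xi|)^{-1/2})$. Therefore $|\hat g(\xi)|\le C_dR^d(1+R|\xi|)^{-1/2}$. Let $\mu$ be the probability measure proportional to $|\hat w|^2$. Plancherel's identity gives $\int(1+R|\xi|)^{-1/2}d\mu\ge2c_0$, where $c_0>0$ depends only on $d$ and $D$. Thus $\mu$ gives mass at least $c_0$ to the ball $\{|\xi|\le c_0^{-2}/R\}$.

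Choose $R$ so that $\hat\varphi\ge1/2$ on this ball and $|B_{R+1}\setminus B_{R-1}|\le c_0|B_R|/8$. Then $\|w*\varphi\|^2_{L^2(B_{R-1})}\ge c_0|B_R|/8$. For large $K$, half of this bound holds with $u/\sqrt\sigma$ in place of $w$, which proves the claim.

Now $u*\varphi=S-S*\varphi$ is bounded by $\sup|\nabla S|$. Since $\varphi$ is even, it is also bounded by $\sup|\nabla^2S|$. We conclude that
$$|\sigma|+\|u\|^2_{L^2(B_{R+1})}\lesssim\min(A_1,A_2).\tag{9}$$

*Step 3: identifying $f$.* If $A_1\lesssim\eta$, then (9) gives $\|k\|_{L^1(B_1\times B_1)}\lesssim\eta$, and we take $\alpha=0$.

Otherwise $A_2\lesssim\delta$, by (7). Consider $f-2f_1+f_2$, $\nabla^2(f_1-f_2)$ and $\nabla^4f_2$, evaluated at $x-y$. By (4), up to errors $O_{L^1}(\eta)$, they equal $-2$ times
$$\langle u(x),u(y)\rangle,\qquad\langle u(x),\nabla^2S(y)\rangle,\qquad\langle\nabla^2S(x),\nabla^2S(y)\rangle.$$
All three functions are therefore $O(\delta)$ in $L^1(B_2)$. Write
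$$f=(f-2f_1+f_2)+2(f_1-f_2)+f_2.$$
By Poincaré's inequality, $f$ is within $O(\delta)$ of a polynomial of degree at most three in $L^1(B_2)$. After averaging over rotations, this polynomial is $\beta+\alpha|v|^2$.

The second moment of $\varphi*\varphi$ is twice that of $\varphi$, so $\sigma=\beta/2+O(\delta)$. By (9), $\beta=O(\delta)$, which gives the estimate. Since $0\le k\le4$, the constant $\alpha$ is bounded, and it can be replaced by $0$ if negative. ∎

### C.4 Propagation and Proof of Part (a)

Put $\delta=h^{1/m}$. Lemma C.2 and a rescaled Lemma C.3 give $0\le\alpha\lesssim1$ and a ball $B^*$ such that $E=k-\alpha c$ satisfies $\|E\|_{L^1(B^*\times B^*)}\lesssim\delta$. After shrinking $B^*$, we may take it from a fixed finite family, so we treat it as fixed.

**Trilateration.** For a ball $B\Subset\Omega$, let $e_B(x)$ be the mean of $|E(x,\cdot)|$ on $B$. We claim that for all $x,y\in\Omega$,
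$$|E(x,y)|\lesssim e_B(x)+e_B(y)+\int_Be_B.\tag{10}$$
Let $\mu_x$ be the signed measure on $B$ with affine density, mass $1$ and barycenter $x$. Its density is bounded uniformly in $x$. Let $\nu_x$ be the unit mass at $x$ minus $\mu_x$. Then $c(\nu_x,\nu_y)=0$, so (4) gives
$$2|E(\nu_x,\nu_y)|\le|E(\nu_x,\nu_x)|+|E(\nu_y,\nu_y)|.$$
Expanding both sides and using $E(x,x)=0$ proves (10). With $e=e_{B^*}$, it follows that
$$|E(x,y)|\lesssim e(x)+e(y)+\delta.\tag{11}$$

Call $x_0\in\overline\Omega$ *good* if $e(x)\lesssim G(x)^{1/n}+\delta$ for all $x\in\Omega$ near $x_0$, with a neighborhood and a constant independent of $T$ and $h$. Call a ball *controlled* if $e$ has integral $O(\delta)$ over it. The ball $B^*$ is controlled. So are small balls around good points of $\Omega$, because $\int G\,dr\le h^n$.

**Lemma C.4.** *Suppose that $x_0\in\overline\Omega$ and $y_0,z_0\in\Omega$ are distinct, that $|x_0-z_0|=|y_0-z_0|$, and that $y_0,z_0$ are centers of controlled balls. Then $x_0$ is good.*

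*Proof.* Choose separated balls $V,Y,Z$ about $x_0,y_0,z_0$, with $Y,Z\Subset\Omega$ controlled. Take $V$ and $Y$ so small that the bisector of any $x\in V$ and $y\in Y$ meets the concentric ball $\frac12Z$. Then shrink $V$ and choose a ball $Z'\subset Z$ about $z_0$, so that the sphere about any $z\in Z'$ through any $x\in V$ meets $\frac14Y$. Let $0\le\chi\le1$ be smooth, supported in $Y$, and equal to $1$ on $\frac12Y$.

Fix $x\in V\cap\Omega$ and $0<\tau\le1$. We integrate
$$W=\alpha a^2+aE(x,z)-aE(y,z)$$
against $\chi(y)\mathbf 1_{|a|\le\tau}\,dy\,dz$ on $Y\times Z$. Every section of this region, in either variable, has volume $O(\tau)$. The absolute integrals of the first and third terms are therefore $O(\tau^3)$ and, by (11), $O(\tau^2\delta)$.

The absolute integral of the middle term is $\gtrsim\tau^2e_{Z'}(x)$. Its signed integral is $O(\tau^3)$, because the density of $|y-z|^2$ under $\chi(y)\,dy$ is Lipschitz uniformly in $z\in Z$.

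Apply Lemma C.1 to $A=\{z\in Z:|a|\le\tau\}$, and integrate against $\chi(y)\,dy$. This gives
$$e_{Z'}(x)\lesssim\tau^{1-n}G(x)+\tau+\delta.$$
Since $G$ is bounded, optimizing over $\tau$ yields $e_{Z'}(x)\lesssim G(x)^{1/n}+\delta$. Finally, (11) gives $e_{Z'}\lesssim e+\delta$ everywhere. Averaging (10) with $B=Z'$ over $y\in B^*$ then gives $e(x)\lesssim e_{Z'}(x)+\delta$. ∎

By Lemma C.4, all points of $B^*$ are good. Let $U$ be the component containing $B^*$ of the open set of good points in $\Omega$. Given $x_0\in\overline U$, choose $z_0\in U\setminus\{x_0\}$ very close to it. By connectedness, $U$ meets the sphere about $z_0$ through $x_0$ in a nonempty relatively open set. This set contains some $y_0\ne x_0$, so $x_0$ is good.

Hence $U=\Omega$ and all of $\overline\Omega$ is good. Compactness and (11) give
$$\iint|E|^{nm}\,dr\,dr\lesssim\int G^m\,dr+\delta^{nm}\lesssim h^n.$$
This proves part (a). ∎

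### C.5 Proof of Part (b)

The upper bound must control every permutation in (2).

**Lemma C.5.** *Let $r$ have bounded density. Suppose that $k=f(c)+\rho$, where $f'\ge\kappa>0$ on $[0,\operatorname{diam}(\Omega)^2]$ and $\rho$ is $\eta$-Lipschitz, with $\eta\le1/2$. Then $L_n(T)\lesssim\eta^n$ for $d\ge3$, and $L_n(T)\lesssim\eta^n\log^n(1/\eta)$ for $d=2$. The constants depend only on $n,r,\kappa$.*

*Proof.* Fix $\sigma\ne\mathrm{id}$, acting on ordered pairs $e=(i,j)$. Put $b_e=c_e-c_{\sigma e}$ and $v=\max_i|x_i-x_{\sigma i}|$. The sum in (2) equals $\sum_ek_{\sigma e}b_e$.

Strong convexity of a primitive of $f$ gives $\sum_ef(c_{\sigma e})b_e\le-\frac\kappa2|b|^2$. On each orbit of pairs, the $b_e$ sum to zero and $\rho$ varies by $O(\eta v)$. The sum is thus at most $C\eta v|b|-\frac\kappa2|b|^2$. This is at most $O(\eta^2)$, and it is positive only if $|b|\lesssim\eta v$. It remains to bound the probability of this event by $O(\eta^{n-2})$, up to logarithms when $d=2$.

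Take a union bound over the index $i$ attaining $v$, and condition on $w=x_i$ and $w'=x_{\sigma i}$. With $t=C\eta|w-w'|$, the event implies
$$\big|\,|x_j-w|^2-|x_{\sigma j}-w'|^2\big|\le t\quad\text{for all }j.\tag{12}$$
These conditions are independent across the cycles of $\sigma$. Since $d\ge2$, the variables $A=|x-w|^2$ and $A'=|x-w'|^2$ have bounded densities under $r$. There are three kinds of cycles.

*The cycle containing $i$.* If it has length $p$, expose its $p-2$ remaining points in order. Each satisfies (12) with probability $O(t)$, which gives $O(\eta^{p-2})$.

*A fixed point.* It must lie in a slab of width $t/|w-w'|$, which has probability $O(\eta)$.

*Another cycle, of length $p\ge2$.* Partition the line into intervals $I_s$ of length $t$, with concentric triples $I_s^*$. Let $\Theta_{ss'}=\mathbb P(A'\in I_s^*,\ A\in I_{s'})$. The probability of (12) on this cycle is at most
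$$\operatorname{tr}\Theta^p\le\|\Theta\|_F^2\,\|\Theta\|_{\mathrm{op}}^{p-2}.$$
The row and column sums are $O(t)$, so $\|\Theta\|_{\mathrm{op}}\lesssim\eta$. With an independent copy $\tilde x$,
$$\|\Theta\|_F^2\le3\,\mathbb P\big(|A-\tilde A|\le t,\ |A'-\tilde A'|\le3t\big).$$
On this event, the coordinates of $x$ and $\tilde x$ along the line through $w,w'$ differ by $O(\eta)$. Given those coordinates, the difference of their squared distances to that line lies in an interval of length $O(\eta)$. This second condition has Lebesgue measure $O(\eta)$ if $d\ge3$, and $O(\eta\log(1/\eta))$ if $d=2$. The cycle thus contributes $O(\eta^p)$, with one logarithm if $d=2$.

Multiplying over the cycles completes the proof. ∎

**The case $m=1$.** Take $T_\lambda(x)=(\sqrt{1+\lambda}\,x_1,x_2,\dots,x_d,0,\dots,0)$. Then $k=c+\lambda(x_1-y_1)^2$, so $\Delta_1(T_\lambda)\asymp\lambda$. Lemma C.5 applies with $\eta\asymp\lambda$.

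**The case $m\ge2$.** Here $N_m\le D$. We truncate the feature map of Schoenberg's Bessel kernel [16] near its flat limit, a regime studied for interpolation in [17]. With the uniform probability measure on the sphere, define $\Phi_\lambda(x)\in L^2(S^{d-1})$ by
$$\Phi_\lambda(x)(\theta)=\lambda^{-1}\big(\cos(\lambda\theta\cdot x)+\sin(\lambda\theta\cdot x)-1\big).$$
The sine-cosine cross terms are odd in $\theta$, so
$$\|\Phi_\lambda(x)-\Phi_\lambda(y)\|^2=2\lambda^{-2}\,\mathbb E_\theta\big[1-\cos(\lambda\theta\cdot(x-y))\big]=f_\lambda(c).$$
In $C^1$ on bounded intervals,
$$f_\lambda(t)=\frac td-\frac{\lambda^2t^2}{4d(d+2)}+O(\lambda^4).$$

Let $T_\lambda$ be the orthogonal projection of $\Phi_\lambda$ onto the polynomials of degree at most $m$ in $\theta$. This space has dimension $N_m$, so it embeds isometrically in $\mathbb R^D$. By Taylor's formula, $\Psi=\Phi_\lambda-T_\lambda$ is $O(\lambda^m)$ in $C^1$ on bounded sets. By orthogonality,
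$$k=f_\lambda(c)-\|\Psi(x)-\Psi(y)\|^2.$$
Since $c^2$ is not a multiple of $c$, we have $\Delta_1(T_\lambda)\asymp\lambda^2$. Lemma C.5 applies with $\eta\asymp\lambda^{2m}$.

In both cases $\eta\asymp\Delta_1(T_\lambda)^m$. Multiplying $T_\lambda$ by a fixed constant ensures $|T_\lambda|\le1$, and part (b) follows. ∎
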